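# Training Noise Can Replace Smoothness in Estimating the Calibration Error of Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for the calibration error of a heterogeneous treatment effect (HTE) model assume that its calibration curve is smooth. This assumption cannot be checked, and for a fixed model it cannot simply be dropped. We show that it can be dropped for many *trained* models, without adding noise or altering the model. Suppose that the learner is equivariant to linear shifts of the effect in four covariates with a bounded joint density, that the outcome noise has bounded Fisher information, and that the usual conditions on the scores and on the density of the predictions hold. Then the de-biased estimator of Xu and Yadlowsky (2022), with suitably many bins, is asymptotically linear uniformly over all bounded measurable treatment effects. The same holds for nondegenerate analytic M-estimators with discrete outcomes. With three covariates, there is an equivariant learner for which no estimator has this expansion. For least squares in a randomized trial, with such noise and a covariate density bounded above and below on a ball, three covariates suffice even without sample splitting, and two do not. When that density is known, the minimax rate for the root calibration error in dimension $d\ge2$ is $n^{-(3d-3)/(8d-4)}$.

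## 1 Introduction

A model that predicts who benefits from a treatment should get the size of the benefit right. Xu and Yadlowsky (2022) measure this with the $\ell_2$ expected calibration error for treatment heterogeneity (ECETH). They give a de-biased estimator, and recommend deploying a model only after rejecting the hypothesis that its error is large. Methods for repairing miscalibrated HTE models have followed (van der Laan et al., 2023; Whitehouse et al., 2024). The appeal of this program is that a model can be checked even when the true effect is too complicated to learn. However, the guarantee for the estimator requires a Lipschitz calibration curve, which is itself an assumption about the true effect.

The same difficulty runs through the literature on classifiers. Optimal tests and confidence intervals assume smooth curves (Lee et al., 2023; Sun et al., 2024), and recent error bounds assume bounded variation (Ciosek et al., 2025; Chatterjee and Barber, 2026). For a fixed predictor with continuous outputs, distribution-free guarantees are impossible, and calibration error has no uniformly consistent estimator (Gupta et al., 2020; Lee et al., 2023; Angelopoulos et al., 2024). One can enforce smoothness by adding noise to each prediction (Chidambaram et al., 2024; Ciosek et al., 2025, 2026), but this changes the model under evaluation.

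The impossibility results choose the truth after seeing the predictor. In practice the truth comes first, and the predictor is fitted to noisy data. It is classical that almost every projection of a sufficiently high-dimensional measure is smooth (Marstrand, 1954; Kaufman, 1968; Peres and Schlag, 2000), and we borrow the Fourier argument behind this fact. But a trained model is not a generic projection. It may lie within $n^{-1/2}$ of a limit that is determined by the truth, and that limit may be exceptional. The question is whether such small fluctuations can make the binning bias $o(n^{-1/2})$.

In this paper, we show that they can, and we find how many continuous covariates it takes. For linearly equivariant learners, under regularity of the noise and of the density of the predictions, the answer is four (Theorems 1 and 2). These learners may be otherwise arbitrary and need not be consistent. For least squares on a ball, the answer is three, and the training data may be reused for evaluation. In that setting, with a known covariate density, we also find the minimax rate, against estimators that see both the training and the validation data (Theorem 3). Throughout, the treatment effect is only assumed to be bounded and measurable.

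## 2 Defining and Estimating the Calibration Error of a Trained Model

We observe covariates $X$, a binary treatment $W$ and an outcome $Y$. The conditional average treatment effect $\tau(x)=E[Y(1)-Y(0)\mid X=x]$ satisfies $|\tau|\le1$. A learner maps a training sample $\mathcal D$ of size $n$, including any random seed, to a jointly measurable predictor $\hat\tau$. Unless stated otherwise, we evaluate it on an independent validation sample of size $n$.

Condition on $\mathcal D$, and write $\Delta=\hat\tau(X)$ and $\gamma(\delta)=E[\tau(X)\mid\Delta=\delta]$. For an interval $J$ of predictions, which may depend on $\mathcal D$, put
$$r(\delta)=(\gamma(\delta)-\delta)\mathbf 1_J(\delta),\qquad \theta=E[r(\Delta)^2].$$
When $J$ contains every prediction, $\theta$ is the exact, unbinned $\ell_2$-ECETH of the trained model.

We fix a constant $M\ge8$. All $O_P$ and $o_P$ statements refer to the randomness of both samples. They hold along every sequence of distributions and learners that satisfies our conditions with fixed constants, and so they are uniform in $\tau$.

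### 2.1 Scores and the De-biased Estimator

Each validation observation yields a score $\hat\Gamma=\Gamma+e$, whose nuisance functions may be fitted on $\mathcal D$. With $\bar e=E[e\mid X,\mathcal D]$, we assume
$$E[\Gamma\mid X]=\tau(X),\quad E[\Gamma^2+e^2\mid X,\mathcal D]\le M,\quad \|\bar e\|_1=o_P(n^{-1/2}),\quad \|e\|_2=o_P(1).\tag{1}$$
In a randomized trial, the inverse propensity weighted score has $e=0$. For the augmented score in an observational study with overlap, the condition on $\bar e$ follows from the usual product-rate condition.

Partition $J$ into intervals $J_1,\dots,J_K$. Let $\hat\gamma_{-i}$ be the mean score of the other observations in the bin containing $\Delta_i$. The estimator of Xu and Yadlowsky is
$$\hat\theta=\frac1n{\sum_i}'(\hat\Gamma_i-\Delta_i)(\hat\gamma_{-i}-\Delta_i),$$
where $\sum'$ runs over observations in bins with at least two points. Its influence function and remainder are
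$$\psi=2r(\Delta)(\Gamma-\Delta)-r(\Delta)^2-\theta,\qquad \mathrm{Rem}=\hat\theta-\theta-\frac1n\sum_{i=1}^n\psi_i .$$
Given $\mathcal D$, we have $E\psi=0$ and $E\psi^2\le C\theta$ for bounded $J$.

### 2.2 Conditions on the Learner

Let $U\in\mathbb R^d$ be a subvector of $X$ with $|U|\le M$ and a density bounded by $M$. The other covariates are unrestricted. We require one of two conditions.

**Condition A (continuous outcomes).** Given $(X,W)$, the outcome has an absolutely continuous density $f$ with $\int f'^2/f\le M$. The learner is *equivariant*, in the following sense. There are multipliers $z_i\in[-1,1]$, depending only on the training covariates, treatments and seed, such that for every $c\in\mathbb R^d$, replacing each $Y_i$ by $Y_i+z_i\,c^\top U_i$ changes $\hat\tau$ into $\hat\tau+c^\top U$.

Equivariance says that adding a linear term to the effect adds the same term to the fit. Taking $z_i=W_i$, it holds for arm-wise regressions that leave linear terms in $U$ unpenalized, such as series, spline and local linear fits. It also holds if one regresses inverse propensity weighted scores on $U$ by least squares, runs *any* algorithm on the residuals, and adds the two fits. That algorithm may be a forest or a neural network.

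**Condition B (discrete outcomes).** The predictor is $\hat\tau=g+f_{\hat\beta}(U)$. With probability tending to one, $\hat\beta\in\mathbb R^p$ solves the $p$ equations $\sum_{i\le m}\chi(U_i,V_i,\hat\beta)=0$, where $n/M\le m\le n$. The $(U_i,V_i)$ are i.i.d. training observations independent of the function $g$. Each $U_i$ obeys the same bounds as $U$, and $V_i$ lies in a fixed finite set. For a fixed bounded open set $\mathcal B$:

1. $\hat\beta=\beta_P+O_P(n^{-1/2})$, with nonrandom $\beta_P$ in a fixed compact subset of $\mathcal B$.
2. The fixed functions $f$ and $\chi$ are real-analytic on $\mathbb R^d\times\mathcal B$, and $x\mapsto t^\top\chi(x,v,\beta)$ is nonconstant for all $t\neq0$, $v$ and $\beta\in\mathcal B$.
3. For some $c>0$, we have $|\nabla_\beta f_\beta(x)-\nabla_\beta f_\beta(x')|\ge c|x-x'|$ whenever $|x|,|x'|\le M$ and $\beta\in\mathcal B$.

This covers a possibly misspecified logistic regression on $U$ in the treated arm, combined with any fit to the control arm. The population coefficient must stay in a compact set with nonzero slope, and the treated fraction must be bounded below (Appendix A.2).

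### 2.3 Asymptotic Linearity

Let $J\subset[-M,M]$ have length at least $1/M$. Let $\mathcal E$ be the event that $\Delta$ has a density that is at most $M$ everywhere and at least $1/M$ on $J$. When $J$ is the whole range, this is the density condition of Xu and Yadlowsky. Given the model, it concerns only the covariate distribution.

**Theorem 1.** *Let $d\ge4$, and assume Condition A or B. On $\mathcal E$, the curve $\gamma$ is absolutely continuous on $J$ with probability tending to one, and*
$$\int_J\gamma'(\delta)^2\,d\delta=O_P\big(n^{d/(d-1)}\big).$$
*If also (1) holds, and $J$ is cut into $K=\lceil n^\alpha\rceil$ bins of equal width with $\frac{3d-1}{4d-4}<\alpha<1$, then*
$$\mathbf 1_{\mathcal E}\,\mathrm{Rem}=o_P(n^{-1/2}).$$

The dimension cannot be lowered, whichever estimator is used.

**Theorem 2.** *For $d=3$ there are constants $c,C>0$, an interval $J$ and, for each large $n$, an equivariant learner with the following property. For every estimator $T$ computed from both samples, some randomized trial satisfying Condition A and (1) has*
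$$P\big(\mathcal E,\ \ \theta\le Cn^{-1/2},\ \ |T-\theta|\ge cn^{-1/2}\big)\ge c .$$

Since $n^{-1}\sum_i\psi_i=O_P(\sqrt{\theta/n})$, no estimator satisfies the expansion of Theorem 1 for this learner.

### 2.4 Consequences for Checking Calibration

In the setting of Theorem 1, suppose that $\Gamma$ has a bounded fourth moment, and that $\mathcal E$ holds and $E[\psi^2\mid\mathcal D]\ge1/M$ with probability tending to one. Clip $\hat\gamma_{-i}$ to $[-1,1]$ and set $\hat r_i=\hat\gamma_{-i}-\Delta_i$, with $\hat r_i=0$ for observations outside $\sum'$. Let $\hat s^2$ be the sample variance of $2\hat r_i(\hat\Gamma_i-\Delta_i)-\hat r_i^2$.

By (3) below, $\hat s^2$ is consistent for $E[\psi^2\mid\mathcal D]$. Lyapunov's theorem, applied given $\mathcal D$, then yields $\sqrt n(\hat\theta-\theta)/\hat s\Rightarrow N(0,1)$. The Wald test of $H_0:\theta\ge\epsilon$ is therefore asymptotically valid with no smoothness of $\tau$ or $\gamma$ assumed.

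## 3 Application to Least Squares

Let $\nu$ be the uniform law on the unit ball of $\mathbb R^d$. Let $\mathcal P_d$ be the class of trials in which:

- $X$ has a density $w$ with respect to $\nu$, with $1/M\le w\le M$;
- $W$ is an independent fair coin, and $\Gamma=2(2W-1)Y$ satisfies $E[\Gamma^2\mid X]\le M$;
- the outcome satisfies the Fisher information bound of Condition A, and $|\tau|\le1$.

Let $\hat\tau$ be the least squares fit of $\Gamma$ on $(1,X)$. We take $J$ to be its entire range, and impose no condition on the density of $\Delta$. Put
$$\varepsilon_n=n^{-(3d-3)/(8d-4)} .$$

**Theorem 3.**

*(a) Let $d\ge3$. Choose bins that cut the ball into $K=\lceil n^\alpha\rceil$ slabs of equal volume, where $1-\frac1{2d+2}<\alpha<1$. Uniformly over $\mathcal P_d$,*
$$\mathrm{Rem}=o_P(n^{-1/2}),\qquad \hat\theta-\theta=O_P\big(\sqrt{\theta/n}\big)+o_P(n^{-1/2}).$$
*Both statements remain true when $\hat\theta$ is computed on the training sample itself.*

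*(b) Let $d\ge2$, and let $w$ be known. There is an estimator $T\ge0$ with $\sqrt T-\sqrt\theta=O_P(\varepsilon_n)$ uniformly over $\mathcal P_d$.*

*(c) Let $d\ge2$. There are $c,C>0$ such that, for large $n$ and every estimator $T$ computed from both samples, some $P\in\mathcal P_d$ with $w\equiv1$ has*
$$P\big(\theta\le C\varepsilon_n^2,\ \ |T-\theta|\ge c\varepsilon_n^2\big)\ge c.$$

Parts (b) and (c) show that $\varepsilon_n$ is the minimax rate in probability for $\sqrt\theta$ when $w$ is known. For $d=2$ we have $\varepsilon_n^2=n^{-1/2}$, so no estimator satisfies the conclusion of (a).

The rate has a simple explanation. The fitted direction varies over a cone of width $n^{-1/2}$. At resolution $1/K$, this cone contains $(K/\sqrt n)^{d-1}$ distinguishable directions, and the oscillations of a bounded function must be shared among them. Balancing the resulting bias $(K/\sqrt n)^{1-d}$ against the noise $\sqrt K/n$ gives $\varepsilon_n^2$.

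## 4 Discussion

For the learners studied here, the regularity needed to estimate calibration error follows from the noise in the training data. This regularity is weaker than the usual assumption. The exponent of $\varepsilon_n$ stays below $3/8$, whereas Lipschitz miscalibration can be detected with exponent $2/5$ (Lee et al., 2023).

The results have several limitations. Some condition on the learner is necessary, because a learner that ignores its data returns a fixed predictor. Our conditions do not cover an ordinary causal forest used on its own. The guarantees average over the training sample, and they call for many more bins than are customary. Finally, without sample splitting $\psi$ depends on the data over which it is averaged, so we do not claim a normal limit in that case.

## A PROOFS

### A.1 Reduction to the Binning Bias

Let $p_k=P(\Delta\in J_k)$, let $h_k$ be the length of $J_k$, and define
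$$B=\sum_kp_k\big\{\operatorname{Var}(\gamma(\Delta)\mid\Delta\in J_k)+h_k^2\big\}.$$

**Lemma 1.** *Let $J$ lie in a fixed bounded interval. Under the first two conditions in (1), and conditionally on $\mathcal D$,*
$$E|\mathrm{Rem}|\le C\Big\{B+\frac{\sqrt K}n+\sum_kp_k(1-p_k)^{n-1}+\|\bar e\|_1+\frac{\|e\|_2}{\sqrt n}\Big\},\tag{2}$$
$$E\,\frac1n{\sum_i}'(\hat\gamma_{-i}-\gamma(\Delta_i))^2\le C\big(B+K/n+\|e\|_2^2\big).\tag{3}$$

*Proof.* Put $R_i=\hat\Gamma_i-\Delta_i$ and $\mu_k=E[R\mid\Delta\in J_k]$. A bin with $N_k\ge2$ points contributes to $n\hat\theta$ exactly
$$\sum_i(2\mu_kR_i-\mu_k^2)+\frac1{N_k-1}\sum_{i\ne j}(R_i-\mu_k)(R_j-\mu_k)-N_k\hat c_k .$$
Here the sums run over the bin, and $\hat c_k$ is the unbiased sample covariance of $R$ and $\Delta$ in it.

Condition on the bin labels, so that the bins are independent. The middle term has mean zero and variance at most $C$. These terms therefore contribute $C\sqrt K/n$ to (2). Next, $\hat c_k$ is a U-statistic with variance at most $Ch_k^2/N_k$. Its mean is at most
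$$C\big\{\operatorname{Var}(\gamma(\Delta)\mid\Delta\in J_k)+h_k^2+E[|\bar e|\mid\Delta\in J_k]\big\}$$
in absolute value. These terms contribute $C(B+\|\bar e\|_1+\sqrt{B/n})$.

Let $\bar r$ equal $\mu_k$ on $J_k$ and zero off $J$, and set $\varphi=2\bar rR-\bar r^2$. The first terms add up to $\sum_i\varphi_i$, apart from singleton bins, which cost $C\sum_kp_k(1-p_k)^{n-1}$. Since $\bar r$ is the bin average of $r+\bar e$,
$$|E\varphi-\theta|=\big|\|\bar r\|_2^2-\|r\|_2^2\big|\le C(B+\|\bar e\|_1),\qquad \|\varphi-\psi-\theta\|_2\le C(\sqrt B+\|e\|_2).$$
Averaging $\varphi-\psi-\theta$ over the sample and using $\sqrt{B/n}\le B+1/n$ gives (2).

For (3), note that given the labels, $\hat\gamma_{-i}$ has mean $E[\gamma(\Delta)+\bar e\mid\Delta\in J_k]$ and variance at most $C/(N_k-1)$. Summing over $i$ gives the claim. ∎

### A.2 Randomness Supplied by Training

**Lemma 2.** *Assume Condition A or B. For each $\eta>0$ there is a constant $C_\eta$ and, for large $n$, a random predictor $\tilde\tau$ such that*
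$$P(\hat\tau\in A)\le\eta+C_\eta P(\tilde\tau\in A)\quad\text{for every event }A,\tag{4}$$
*and, for all $t$, $x$ and $x'$,*
$$\big|Ee^{it(\tilde\tau(x)-\tilde\tau(x'))}\big|\le C_\eta\big(1+n^{-1/2}|t|\,|U(x)-U(x')|\big)^{-d-1}.\tag{5}$$

By (4), any $O_P$ or $o_P$ bound that holds for every such $\tilde\tau$ also holds for $\hat\tau$. The predictor $\tilde\tau$ appears only in the proof, and it is evaluated under the original $\tau$.

*Proof.* Let $\xi$ be an independent random vector with a smooth density that is supported in the unit ball and bounded below on the ball of radius $1/2$.

**Condition A.** Shifting a density with Fisher information at most $M$ by $s$ changes its square root by at most $|s|\sqrt M/2$ in $L^2$. Condition on the covariates, treatments and seed, and add the squared Hellinger distances over the observations. The shift $Y_i\mapsto Y_i+z_ic^\top U_i$ then changes the law of $\mathcal D$ by at most $C\sqrt n|c|$ in total variation.

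Take $\sigma=\eta/(C\sqrt n)$. By equivariance, the law of $\tilde\tau=\hat\tau+\sigma\xi^\top U$ is within $\eta$ of the law of $\hat\tau$. This gives (4). The rapid decay of the characteristic function of $\xi$ gives (5).

**Condition B.** We first bound the density of $\hat\beta$ through that of the estimating function, in the spirit of Skovgaard (1990). Let $\mathcal B_1\subset\mathcal B$ be a compact neighborhood of the possible values of $\beta_P$. Let $\phi\ge0$ be smooth and compactly supported, with $\phi\ge M$ on $\{|x|\le M\}$.

By analyticity, for $|t|=1$, some derivative of $x\mapsto t^\top\chi(x,v,\beta)$ of positive order is nonzero at each $x$. The van der Corput estimate (Stein, 1993, Ch. VIII, Prop. 5) says that an oscillatory integral is $O(\text{frequency}^{-1/k})$ if a $k$th derivative of its phase is bounded away from zero, uniformly over phases bounded in $C^{k+1}$. Compactness and a partition of unity therefore give a $k$ with
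$$\Big|\int e^{it^\top\chi(x,v,\beta)}\phi(x)\,dx\Big|\le C(1+|t|)^{-1/k}\qquad(t\in\mathbb R^p,\ \beta\in\mathcal B_1).$$

The law of $(U_i,V_i)$ is dominated by $\phi(x)dx$ times counting measure. By Fourier inversion, a sum of $k(p+1)$ copies of $\chi(U_i,V_i,\beta)$ thus has a bounded density. For independent vectors in $\mathbb R^p$, the maximal density $\mathsf M$ satisfies $\mathsf M(\sum_jS_j)^{-2/p}\ge e^{-1}\sum_j\mathsf M(S_j)^{-2/p}$ (Bobkov and Chistyakov, 2014). Hence $\sum_{i\le m}\chi(U_i,V_i,\beta)$ has density at most $Cn^{-p/2}$.

If a root lies within a small distance $s$ of $\beta$, this sum has norm at most $Cns$. That event has probability at most $Cn^{p/2}s^p$. So, on the event that it is a root, $\hat\beta$ has density at most $Cn^{p/2}$ on $\mathcal B_1$. By B.1, (4) holds for $\tilde\tau=g+f_{\beta_P+\sigma\xi}$, with $\sigma$ a large multiple of $n^{-1/2}$.

Finally, for $x\ne x'$ in the range of $U$, consider the phase
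$$\xi\mapsto\frac{f_{\beta_P+\sigma\xi}(x)-f_{\beta_P+\sigma\xi}(x')}{\sigma|x-x'|}.$$
Its gradient has norm at least $c$ by B.3, and its derivatives of orders $1,\dots,d+2$ are uniformly bounded. Integrating by parts $d+1$ times gives (5). ∎

*The logistic example.* Condition on the treatment assignments. Here $\chi=(v-f_\beta(x))(1,x)$, and B.1 is standard. Suppose that $t^\top\chi$ is constant for some $t\neq0$. Its first factor never vanishes, so the affine function $t^\top(1,x)$ has no zero and is constant. Then $f_\beta$ is constant, contradicting the nonzero slope. This gives B.2. For B.3, write $\nabla_\beta f_\beta=\ell(x)(1,x)$ with $\ell$ bounded below, and use
$$\ell(x)(x-x')=\{\ell(x)x-\ell(x')x'\}-\{\ell(x)-\ell(x')\}x'.$$

### A.3 Proof of Theorem 1

For a predictor $\pi$ and $T>0$, define
$$S_T(\pi)=\int_{|t|>T}t^2\Big(\big|E_Xe^{it\pi(X)}\big|^2+\big|E_X\tau(X)e^{it\pi(X)}\big|^2\Big)dt .$$
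Write each squared modulus as an expectation over two independent covariate vectors $X,X'$. Average over $\tilde\tau$ first, and use (5) and $|\tau|\le1$. Since $U-U'$ has density at most $M$, each squared modulus has mean at most
$$C_\eta M\int_{\mathbb R^d}(1+n^{-1/2}|t||v|)^{-d-1}dv\le C_\eta'\,n^{d/2}|t|^{-d}.$$
Because $d\ge4$, it follows that $ES_T(\tilde\tau)\le C''_\eta n^{d/2}T^{3-d}$. Take $T^2=n^{d/(d-1)}$, so that $n^{d/2}T^{3-d}=T^2$. Then (4) gives $S_T(\hat\tau)=O_P(T^2)$.

On $\mathcal E$, let $\rho$ be the density of $\Delta$, and put $q=\gamma\rho$. Then $\|q\|_2^2\le\|\rho\|_2^2\le M$, and the two expectations in $S_T(\hat\tau)$ are the Fourier transforms of $\rho$ and $q$. By Plancherel's theorem, whenever $S_T(\hat\tau)<\infty$ both functions are absolutely continuous, and
$$\|\rho'\|_2^2+\|q'\|_2^2\le2MT^2+S_T(\hat\tau).$$
On $J$ we have $|\gamma'|=|q'-\gamma\rho'|/\rho\le M(|q'|+|\rho'|)$. This proves the first claim.

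For a bin of width $h$, we have $p_k\le Mh$, and the squared oscillation of $\gamma$ on it is at most $h\int_{J_k}\gamma'^2$. Thus $B=O_P(n^{d/(d-1)}K^{-2})$, which is $o_P(n^{-1/2})$ when $\alpha>(3d-1)/(4d-4)$. Since $p_k\ge1/(M^2K)$ and $\alpha<1$, the remaining terms of (2) are $o_P(n^{-1/2})$ by (1). ∎

### A.4 Proof of Theorem 3(a) and (b)

**Step 1: Polynomials on the ball.** For $g\in L^2(\nu)$, let $g^{(k)}$ be its component among the polynomials of degree $k$ that are orthogonal to all lower degrees. For a unit vector $u$, the density of $u^\top X$ under $\nu$ is proportional to $(1-t^2)^{(d-1)/2}$. Let $G_k$ be its orthonormal Gegenbauer polynomials. The ridge function $G_k(u^\top x)$ is orthogonal to all polynomials of lower degree, and (Petrushev, 1998)
$$\int_{S^{d-1}}\langle g,G_k(u^\top\cdot)\rangle^2\,du=\|g^{(k)}\|^2\Big/\binom{k+d-1}{d-1},$$
where $du$ is the uniform probability measure. Hence, if a random $u$ has density at most $C\omega^{1-d}$,
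$$E\langle g,G_k(u^\top\cdot)\rangle^2\le\min\{1,\,C(k\omega)^{1-d}\}\,\|g^{(k)}\|^2.\tag{6}$$

Put $g_u=E_\nu[g\mid u^\top X]$ and $\vartheta=\arccos(u^\top X)$. The Gegenbauer differential equation gives $\|\partial_\vartheta g_u\|^2=\sum_kk(k+d)\langle g,G_k(u^\top\cdot)\rangle^2$. For $d\ge3$, (6) then yields
$$E\|\partial_\vartheta g_u\|^2\le C\omega^{-2}\|g\|^2.\tag{7}$$

**Step 2: Decoupling the coefficients.** Let $\hat\lambda\in\mathbb R^{d+1}$ be the fitted coefficients. Then $\hat\lambda=\lambda_P+O_P(n^{-1/2})$ with $|\lambda_P|\le C$. Let $\mathcal R$ collect the training covariates and residuals.

Adding $c^\top(1,X_i)$ to each training score leaves $\mathcal R$ unchanged and adds $c$ to $\hat\lambda$. As in Lemma 2, $(\mathcal R,\hat\lambda)$ is therefore within $\eta/2$ in total variation of $(\mathcal R,\hat\lambda+\sigma\xi)$, for some $\sigma\asymp n^{-1/2}$. Choose $R_0$ so that $|\hat\lambda-\lambda_P|+\sigma\le R_0/\sqrt n$ with probability at least $1-\eta/2$. Let $\lambda'$ be independent of the data and uniform on the ball of radius $R_0/\sqrt n$ around $\lambda_P$. Comparing conditional densities given the data,
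$$P((\mathcal R,\hat\lambda)\in A)\le\eta+C_\eta P((\mathcal R,\lambda')\in A).\tag{8}$$
This plays the role of a max-information bound (Dwork et al., 2015).

We may thus replace $\hat\lambda$ by $\lambda'$. Let $u$ be the direction of its slope, let $\beta_P$ be the slope in $\lambda_P$, and put $\omega=\min\{1,R_0/(\sqrt n|\beta_P|)\}\ge cn^{-1/2}$. In polar coordinates one sees that $u$ lies within angle $C\omega$ of a fixed $u_0$, and has density at most $C\omega^{1-d}$.

**Step 3: The binning bias.** We have $\gamma=(\tau w)_u/w_u$. On each slab, compare $\gamma$ with the ratio of the $\nu$-averages of $\tau w$ and $w$. Since that ratio lies in $[-1,1]$ and $w_u\ge1/M$,
$$p_k\operatorname{Var}(\gamma(\Delta)\mid\Delta\in J_k)\le\frac{2M}K\sum_{g\in\{w,\tau w\}}\operatorname{Var}_\nu(g_u\mid\Delta\in J_k).$$
The density of $\vartheta$ under $\nu$ is proportional to $\sin^d\vartheta$, which is log-concave. A log-concave law on an interval of length $\ell$ satisfies $\operatorname{Var}f\le(\ell/\pi)^2Ef'^2$ (Payne and Weinberger, 1960).

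Group the slabs whose rank from the nearer pole lies in $[2^j,2^{j+1})$. Put $F=2^j/K$ and $t=F^{1/(d+1)}$. These slabs lie within angle $Ct$ of a pole, and each has angular width at most $C/(Kt^d)$.

Lift the ball to a hemisphere in $\mathbb R^{d+1}$, so that $\vartheta$ becomes the geodesic distance to $(u,0)$. By the triangle inequality, the group lies in a nonrandom union $A$ of two caps around $\pm u_0$, with $\nu(A)\le C(t+\omega)^{d+1}$. On the group we have $g_u=(g\mathbf 1_A)_u$. By (7), its expected contribution to the variance part of $B$ is at most
$$C(Kt^d)^{-2}\omega^{-2}(t+\omega)^{d+1}\le CK^{-2}\big(nF^{-(d-1)/(d+1)}+F^{-2}\big).$$
The contribution is also at most $CF$. Sum the smaller of these bounds over dyadic $F$, and use $\sum_kp_kh_k^2\le C/K$. This gives
$$EB\le C\big\{(n/K^2)^{(d+1)/(2d)}+K^{-2/3}\big\}=o(n^{-1/2})$$
for the stated range of $\alpha$. As $p_k\ge1/(MK)$, Lemma 1 proves (a) for an independent validation sample.

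**Step 4: Reusing the training sample.** For fixed $P$, the in-sample remainder is a function of $(\mathcal R,\hat\lambda)$. After the replacement in (8), the predictor is independent of the sample, and each score $\Gamma_i$ becomes $\Gamma_i+v_i$, where
$$v_i=(\lambda'-\hat\lambda)^\top(1,X_i),\qquad\max_i|v_i|=O_P(n^{-1/2}).$$
Step 3 handles the unperturbed scores. With probability tending to one, no bin is a singleton. By the symmetry of leave-one-out averaging, the perturbation changes $\hat\theta$ by
$$\frac2n\sum_iv_i\big\{\hat\gamma_{-i}-\Delta_i+O(h_{k(i)})\big\}+O_P(n^{-1}),$$
where $k(i)$ is the bin of observation $i$. It changes $n^{-1}\sum_i\psi_i$ by $\frac2n\sum_iv_ir(\Delta_i)=O_P(\sqrt{\theta/n})$. By (3) and Cauchy–Schwarz, the two changes differ by $o_P(n^{-1/2})$. This completes (a).

**Step 5: Part (b).** Take $K=\lceil n^2\varepsilon_n^4\rceil$, so that $(K/\sqrt n)^{1-d}\asymp\varepsilon_n^2$. Let $\mathcal V$ be the span of $\Delta$ and the functions $G_k(u^\top X)/w_u$ for $k<K$. Let $(\phi_l)$ be an $L^2(P)$-orthonormal basis of $\mathcal V$. Following Laurent (1996), set
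$$T_0=\frac1{n(n-1)}\sum_{i\ne j}(\Gamma_i-\Delta_i)(\Gamma_j-\Delta_j)\sum_l\phi_l(\Delta_i)\phi_l(\Delta_j).$$
Given the predictor, $T_0$ has mean $\theta-\operatorname{dist}^2(\gamma,\mathcal V)$. By the Hoeffding decomposition, its variance is at most $C(\theta/n+K/n^2)$. Moreover,
$$\operatorname{dist}^2(\gamma,\mathcal V)\le M\sum_{k\ge K}\langle\tau w,G_k(u^\top\cdot)\rangle^2=O_P(\varepsilon_n^2)$$
by (6) and (8). Hence $T_0-\theta=O_P(\sqrt{\theta/n}+\varepsilon_n^2)$. For $T=\max(T_0,0)$, the inequality $|\sqrt T-\sqrt\theta|\le\min\{|T-\theta|^{1/2},|T-\theta|/\sqrt\theta\}$ gives (b). ∎

### A.5 Proof of Theorem 2 and Theorem 3(c)

We prove both bounds with one construction. Let $W$ be a fair coin and $Y=(W-\frac12)\tau(X)+N(0,1)$. Then $\Gamma=2(2W-1)Y$ has conditional law $N(\tau(X),4)$. The treatment is independent of $(X,\Gamma)$ and can be ignored.

**Step 1: Two designs.** In this proof $d$ denotes the dimension of a covariate block $Z\sim\nu$, and $\varepsilon=\varepsilon_n$.

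*Design I, for Theorem 3(c).* Let $X=Z$, $g_0=0$ and $\tau_0=Z_1/2$. The whole ball forms a single stratum, so $m=1$. Put $K=\lceil n^2\varepsilon^4\rceil$.

*Design II, for Theorem 2.* Let $d=2$, so $\varepsilon^2=n^{-1/2}$. Let $U=X=(Z,S)$, with $S$ independent and uniform on $[-1,1]$. For $l=1,\dots,m$, stratum $l$ is $\{(l-1)/m\le S<l/m\}$. Put $g_0=l/(4m)$ on stratum $l$, and $g_0=S+\frac12$ on $\{S<0\}$. Let $\tau_0=g_0+Z_1/(16m)$ and $J=[-\frac13,\frac13]$.

In both designs, the learner returns $g_0$ plus the least squares fit of $\Gamma-g_0$ on $(1,X)$. It is equivariant. Write $\hat\lambda$ for its coefficients.

Every $\tau$ below has $|\tau|\le1$, with $\tau-\tau_0$ orthogonal to $(1,X)$. So there is an $R_0$, depending only on the dimension, for which $\hat\lambda\in B^*$ with probability at least $0.99$. Here $B^*$ is the ball of radius $R_0/\sqrt n$ around the coefficients of $\tau_0-g_0$.

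Given the covariates, $\hat\lambda$ is Gaussian with covariance at least $I/n$. Therefore
$$P(\hat\lambda\in A)\le C_0\operatorname{vol}(A)/\operatorname{vol}(B^*)\qquad(A\subset B^*).\tag{9}$$
This holds for *every* covariate density on the same support and every conditional mean of $\Gamma$.

Fix a small $\eta>0$, to be chosen in Step 3. In Design II, take $m=\lfloor\sqrt n/(64R_0)\rfloor$ and $K=\lfloor\eta\sqrt n/(22R_0)\rfloor$. Let $\beta$ be the fitted slope in $Z$, and put $u=\beta/|\beta|$ and $\omega=m/\sqrt n$. Both designs have the following properties for large $n$.

- **(P1)** We have $mK\asymp n^2\varepsilon^4$ and $(K\omega)^{d-1}\asymp\varepsilon^{-2}$. If $\hat\lambda$ is uniform on $B^*$, then $u$ lies in a cap of radius $C\omega$ and has density at most $C\omega^{1-d}$.
- **(P2)** If $\hat\lambda\in B^*$, then on the union of the strata, $\Delta$ lies in $J$, determines the stratum, and determines $u^\top Z$ to within $\eta/K$.

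Property (P1) follows from the definitions and polar coordinates, and (P2) is immediate in Design I. In Design II, we have $3/(64m)\le|\beta|\le5/(64m)$, and the slope in $S$ satisfies $|\beta_S|\le R_0/\sqrt n$. On stratum $l$,
$$\Delta=\delta_l+|\beta|\,u^\top Z+\beta_S(S-l/m),$$
where the centers $\delta_l$ are spaced $(\frac14+\beta_S)/m$ apart. The strata thus occupy disjoint subintervals of $J$. Also, $(\Delta-\delta_l)/|\beta|$ is within $22R_0/\sqrt n\le\eta/K$ of $u^\top Z$. This gives (P2).

In Design II, the strata contribute at most $7$ to the density of $\Delta$. The half $\{S<0\}$ contributes at most $1$ everywhere and at least $1/3$ on $J$. Hence $\hat\lambda\in B^*$ implies $\mathcal E$.

**Step 2: A bounded prior.** By (P1), there is an $(\eta/K)$-net $u_1,\dots,u_N$ of the possible directions, with $N\asymp\varepsilon^{-2}$. Partition $B^*$ into sets $A_j$ on which $|u-u_j|\le\eta/K$.

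For each $j$, cut every stratum into $K$ cells according to which of $K$ equal subintervals of $[-1,1]$ contains $u_j^\top Z$. Each cell has probability at most $C/(mK)$. Let $g_j$ take an independent random sign on each cell and vanish off the strata. Let $b_j\in\{0,1\}$ be independent, with $P(b_j=0)=\eta$. With $a^2=\eta/N$, form the complex Riesz product (Salem and Zygmund, 1947)
$$\Phi=\prod_{j=1}^N(1+iab_jg_j),\qquad|\Phi|^2\le e^\eta .$$

Put $L=\lfloor\eta K\rfloor$. Let $\Lambda g=\sum_k\phi(k/L)g^{(k)}$ act on the variable $Z$, where $\phi$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty)$. This operator is self-adjoint and satisfies $0\le\Lambda\le I$. It is also bounded on $L^\infty$ uniformly in $L$ (Petrushev and Xu, 2008). Define
$$\tau=\tau_0+\kappa(I-\Lambda)\operatorname{Im}\Phi,$$
with $\kappa=\kappa(d)>0$ small enough that $|\tau|\le1$. Within each stratum, $\tau-\tau_0$ is orthogonal to all polynomials in $Z$ of degree at most $L$.

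Let $\Pi f=\mathbf 1_J(\Delta)E[f\mid\Delta]$, so that $\theta=\|\Pi(\tau-\hat\tau)\|^2$. Write $r_j^0$ and $\theta_j^0$ for the values of $r$ and $\theta$ when $b_j$ is set to zero and $\hat\tau$ is held fixed. Switching $b_j$ from $0$ to $1$ adds to $\tau$ the function
$$D_j=\kappa a(I-\Lambda)(g_jH_j),\qquad H_j=\operatorname{Re}\prod_{l\neq j}(1+iab_lg_l).$$
We have $\|D_j\|_\infty\le Ca$. If $f$ does not depend on $g_j$, then $\langle f,D_j\rangle$ is a Rademacher sum in the signs of $g_j$. By Cauchy–Schwarz on each cell, its squared coefficients add up to at most
$$Ca^2\|f\|^2/(mK).\tag{10}$$

**Step 3: The selected bit changes $\theta$.** Let $\mathbb P$ be the joint law of the prior and the data. Let $\mathbb Q$ make $\hat\lambda$ uniform on $B^*$ and independent of the prior. In this step, $j$ is the random index with $\hat\lambda\in A_j$.

Use (P2) to guess the cell from $\Delta$, and let $\tilde g$ be the sign of the guessed cell, or zero if there is none. Then $\tilde g$ is a function of $\Delta$ supported in $J$. On the strata, it differs from $g_j$ only when $u_j^\top Z$ is within $2\eta/K$ of a cell boundary. With norms conditional on the union of the strata,
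$$\|\tilde g-g_j\|^2\le C\eta,\qquad E_{\mathbb Q}\|H_j-1\|^2\le e^\eta-1,\qquad E_{\mathbb Q}\|\Lambda g_j\|^2\le CL/K\le C\eta,$$
where $C$ does not depend on $\eta$. The second bound holds because the product has mean one at every point. The third holds because each of the first $2L+1$ Gegenbauer coefficients of $g_j$ has variance at most $C/K$.

So, with $\mathbb Q$-probability at least $1-C\eta$, all three norms are at most $1/16$ and $b_j=1$. In that case $\|(I-\Lambda)\tilde g-g_j\|\le1/8$, and
$$\langle(I-\Lambda)\tilde g,\,g_jH_j\rangle\ge\tfrac{15}{16}-\tfrac18\cdot\tfrac{17}{16}\ge\tfrac12 .$$
The strata have total probability at least $1/2$. Returning to unconditional norms, we get $\|\Pi D_j\|\ge\langle\tilde g,D_j\rangle\ge\kappa a/4$. Now fix $\eta$ so that the exceptional $\mathbb Q$-probability is at most $1/(10C_0)$.

Next, $\Delta$ is a function of $u^\top Z$ and, in Design II, of $S$. Applying (6) within each stratum gives
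$$E_{\mathbb Q}\theta\le C(L\omega)^{1-d}+C/n\le C\varepsilon^2 .$$
Since $\|D_j\|_\infty\le Ca$, we also have $E_{\mathbb Q}\theta_j^0\le C\varepsilon^2$. By (10), $E_{\mathbb Q}\langle r_j^0,D_j\rangle^2=o(\varepsilon^4)$. When $b_j=1$,
$$\theta-\theta_j^0=2\langle r_j^0,D_j\rangle+\|\Pi D_j\|^2 .$$
Put $\zeta=\kappa^2a^2/64\asymp\varepsilon^2$. By Markov's inequality and (9), for a large constant $C_1$ and large $n$, the event
$$\mathcal G=\{\hat\lambda\in B^*,\ \ b_j=1,\ \ \theta_j^0+2\zeta\le\theta\le C_1\varepsilon^2\}$$
has $\mathbb P(\mathcal G)\ge1/2$.

**Step 4: The data do not reveal that bit.** We use the second-moment method (Ingster and Suslina, 2003), restricted to the event that the learner selects direction $j$. Now let $j$ be fixed. Let $\mathbb P_j^0$ and $\mathbb P_j^1$ be the joint laws of all $2n$ observations and of $(b_l,g_l)_{l\ne j}$, given $b_j=0$ and $b_j=1$ respectively. Put $\mathcal L_j=d\mathbb P_j^1/d\mathbb P_j^0$.

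Let $D$ and $D'$ be two versions of $D_j$ built from independent copies of $g_j$. If $\varphi_4$ is the $N(0,4)$ density, then
$$\varphi_4(y-D)\,\varphi_4(y-D')/\varphi_4(y)=e^{DD'/4}\varphi_4(y-D-D').$$
After normalization, the right side defines another Gaussian regression model, with a tilted covariate density. Bound (9) applies to that model. Hence
$$E_j^0\big[\mathcal L_j^2\mathbf 1\{\hat\lambda\in A_j\}\big]\le C_0\frac{\operatorname{vol}(A_j)}{\operatorname{vol}(B^*)}\;E\Big[\big(E_Xe^{DD'/4}\big)^{2n}\Big].$$
We have $E_Xe^{DD'/4}\le\exp(\langle D,D'\rangle/4+Ca^4)$. By (10) and the sub-Gaussian bound for Rademacher sums, the last expectation in the display is at most $\exp\{Cna^4+Cn^2a^4/(mK)\}$. This is bounded, by (P1) and because $a\asymp\varepsilon\le n^{-1/4}$. Summing over $j$,
$$\sum_jE_j^0\big[\mathcal L_j^2\mathbf 1\{\hat\lambda\in A_j\}\big]\le C_2.\tag{11}$$

**Step 5: Conclusion.** For an estimator $T$, define
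$$\mathcal F=\{\hat\lambda\in B^*,\ \theta\le C_1\varepsilon^2,\ |T-\theta|\ge\zeta\},\qquad \mathcal F_j=\{\hat\lambda\in A_j,\ \theta_j^0\le C_1\varepsilon^2,\ T\ge\theta_j^0+\zeta\}.$$
Suppose that $\mathbb P(\mathcal F)<1/4$. Since $\mathcal G\setminus\mathcal F\subset\bigcup_j(\mathcal F_j\cap\{b_j=1\})$, we have $\sum_j\mathbb P_j^1(\mathcal F_j)\ge1/4$. Cauchy–Schwarz and (11) then give $\sum_j\mathbb P_j^0(\mathcal F_j)\ge1/(16C_2)$.

The events $\mathcal F_j\cap\{b_j=0\}$ are disjoint subsets of $\mathcal F$. In every case, therefore,
$$\mathbb P(\mathcal F)\ge\min\{1/4,\ \eta/(16C_2)\}.$$
The same bound holds for some $\tau$ in the support of the prior. Design I gives Theorem 3(c), and Design II gives Theorem 2. ∎
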